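# Predicting Nonlinear Symmetric Dynamical Systems: The Exact Regret Exponent and a Threshold at Hidden Dimension log log T

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wave filtering competes with every norm-bounded linear dynamical system whose transition matrix satisfies $0\preceq A\preceq I$. Its regret depends on neither the hidden dimension nor a stability margin. This paper determines what remains of that guarantee when symmetry is kept and linearity is dropped. The transition becomes a gradient step on an unknown convex, 1-Lipschitz, 1-smooth function on $\mathbb R^d$. For bounded scalar inputs, adversarial scalar responses with bounded increments, and squared loss, the minimax regret is
$$T^{\,1-1/(3\cdot 2^{d-1}-1)}$$
up to a factor $(2d)^{O(d)}\log^3T$. The lower bound has an absolute constant, so hidden dimension $\log_2\log_2T$ already forces linear regret. This threshold is sharp to first order. The algorithm attaining the upper bound is not computationally efficient.

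## BACKGROUND

### Field

This paper concerns the limits of improper learning for dynamical systems with a hidden state. Hazan, Singh and Zhang [1, 2] obtain regret $\tilde O(\sqrt T)$ against symmetric linear dynamical systems (LDSs) by convolving the input with eigenvectors of a Hankel matrix. They motivate symmetry by dissipative phenomena such as friction and diffusion. In [1] they also suggest that some nonlinear transitions can be tolerated, and they propose feeding the filtered input to a neural network. This raises the question of how well any predictor can do against symmetric, dissipative dynamics that are not linear.

### Background of the Problem

The linear theory has since been extended to asymmetric systems [3, 4] and, with second-order updates, to polylogarithmic guarantees [5, 6].

The closest nonlinear results are those of Dogariu, Brahmbhatt and Hazan [6], for autonomous nonexpansive systems, and of Galanti et al. [7], who allow inputs. Both assume bounded states and bound the error through an instance-dependent observer condition number. Neither determines a worst-case rate for the class studied here, whose states can travel a distance of order $T$. General results relate regret to sequential entropy [8], but I know of no earlier estimate of that entropy for this class.

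## SUMMARY

The first result is a lower bound for every learner, including any filter bank followed by any network. One hidden coordinate stores information in small perturbations of the potential. The other coordinates, driven by the same scalar input, act as an odometer that keeps moving the system to unexplored parts of the potential. Each additional coordinate more than squares the time for which this can continue.

The second result is a matching upper bound. It rests on a sharp count of the pieces needed to approximate a convex function along a curve. The resulting rates, up to logarithms, are:

| Hidden dimension | 1 | 2 | 3 | 4 | $\ge\log_2\log_2T$ |
|---|---|---|---|---|---|
| Minimax regret | $T^{1/2}$ | $T^{4/5}$ | $T^{10/11}$ | $T^{22/23}$ | $T$ |

Several tools are borrowed. The chained forecaster follows Gaillard and Gerchinovitz [9], with a potential argument as in [10]. Macbeath regions [11] and their polar duality are used for polytope approximation by Arya, da Fonseca and Mount [12], and random sampling by Naszódi [13]. The envelope of paraboloids is the usual device of smooth convex interpolation [14]. The odometer coordinates are leaky versions of Lindley's queue recursion [15].

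## DETAILED DESCRIPTION

### Definitions

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $v^\pm=\max(\pm v,0)$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

A function is *1-smooth* if its gradient is 1-Lipschitz. A convex 1-smooth function satisfies the standard inequality
$$f(a)-f(b)-\langle\nabla f(b),a-b\rangle\ge\tfrac12\|\nabla f(a)-\nabla f(b)\|^2.\tag{1}$$

A *potential* is a convex, 1-Lipschitz, 1-smooth function on $\mathbb R^d$.

An *expert* is a rule that outputs, in round $t$, a real number determined by the inputs $x_1,\dots,x_t$.

The *region* of a convex function $G$ at the point $h$ and height $\sigma>0$ is the symmetric convex set
$$M_\sigma(h)=\{v: G(h+v)+G(h-v)-2G(h)\le\sigma\}.$$
It is a functional version of a Macbeath region.

The polar of a set $K$ is written $K^\circ$. Two classical facts about convex bodies in $\mathbb R^k$ are used. A symmetric body $M$ has a *John ellipsoid* $E$ with $E\subseteq M\subseteq\sqrt kE$. A body $K$ with centroid $p_0$ satisfies $p_0-K\subseteq k(K-p_0)$.

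### Description

#### The setting

**Definition 1.** A *gradient system* of hidden dimension $d$ is a tuple $\Theta=(f,B,C,D)$, where $f$ is a potential, $B,C\in\mathbb B$, and $|D|\le1$. Starting from $h_0=0$ and $x_0=0$, it produces
$$h_t=h_{t-1}-\nabla f(h_{t-1})+Bx_t,\qquad u_t=\langle C,h_t-h_{t-1}\rangle+D(x_t-x_{t-1}).$$

Wherever it exists, the Jacobian $I-\nabla^2f$ of the transition is symmetric and lies between $0$ and $I$.

In round $t$ the learner sees $x_t\in[-1,1]$, predicts $\hat y_t$, and then sees $y_t$. The responses are arbitrary subject to $y_0=0$ and $|\dot y_t|\le1$, where $\dot y_t=y_t-y_{t-1}$. As in [1, 2], a system predicts the previous response plus its own output increment $u_t$. Thus
$$\mathrm{Regret}(T)=\sum_{t=1}^T(\hat y_t-y_t)^2-\inf_\Theta\sum_{t=1}^T(u_t-\dot y_t)^2.$$
Let $\mathcal R_d(T)$ be the least worst-case expected regret of a possibly randomized learner.

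The Lipschitz condition matters only along the trajectory. Suppose $f_1$ is convex and 1-smooth, with $\|\nabla f_1\|\le1$ somewhere. Restrict its conjugate to $\mathbb B$ and conjugate again. The restricted conjugate is 1-strongly convex with domain in $\mathbb B$, so the result is a potential. Its gradient equals $\nabla f_1$ wherever $\|\nabla f_1\|\le1$, because restriction preserves subgradients at points of $\mathbb B$. Call this operation *capping*.

For example, take $f_1(h)=\frac12h^\top(I-A)h$ with $0\preceq A\preceq I$. Then $\nabla f_1(h_t)=\sum_i(I-A)A^iBx_{t-i}$. In an eigenbasis of $A$, each coordinate is at most the corresponding coordinate of $B$ in absolute value. After capping, Definition 1 therefore includes every scalar-input, scalar-output comparator of [1, 2] with unit norm bounds and zero initial state.

#### The algorithm and the main theorem

Throughout, put
$$q=3\cdot2^{d-1}-1,\qquad\theta=2^{1-d},\qquad\eta=T^{-1/q},\qquad J=\lfloor\log_2(1/\eta)\rfloor.$$
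Let $\ell_t(p)$ equal $(p-\dot y_t)^2$ when $|p-\dot y_t|\le2$, and $4|p-\dot y_t|-4$ otherwise. This loss is convex and 4-Lipschitz.

> **Algorithm 1. Chained forecaster for gradient systems**
>
> 1. Take the expert classes $\mathcal E_{-1},\dots,\mathcal E_J$ and the number $\Lambda$ from Theorem 3.
> 2. For each $v\in\mathcal E_J$ and $0\le j\le J$, start the learner of Lemma 5 on the difference class $\mathcal E_{j-1}-\mathcal E_j$, with rate $\rho_j=\sqrt\Lambda/(2^j\eta)$. Call its outputs $a^{v,j}_t$.
> 3. In round $t$, form $p_t^v=v_t+\sum_ja_t^{v,j}$, and let $\bar p^v_t$ be its projection onto $[-1,1]$.
> 4. Predict $y_{t-1}$ plus the average of the $\bar p_t^v$ under weights proportional to $\exp\big(-\frac18\sum_{r<t}(\bar p^v_r-\dot y_r)^2\big)$.
> 5. Observe $y_t$, and send $s_t=-\ell_t'(p^v_t)/4$ to the learners attached to $v$.

**Theorem 1 (Main).** There are absolute constants $c,K,T_0>0$ such that, for all $d\ge1$ and $T\ge T_0$,
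$$c\,T^{1-1/q}\ \le\ \mathcal R_d(T)\ \le\ (2d)^{Kd}\,T^{1-1/q}\log^3T.$$
Algorithm 1 attains the upper bound. The lower bound holds for a fixed input sequence known to the learner in advance.

**Corollary 2 (Threshold).** For $T\ge T_0$ and $d\ge\log_2\log_2T$, we have $\mathcal R_d(T)\ge cT/2$. For fixed $\varepsilon>0$ and $d\le(1-\varepsilon)\log_2\log_2T$, we have $\mathcal R_d(T)=o(T)$.

*Proof.* In the first case $q\ge2^d\ge\log_2T$, so $T^{1/q}\le2$. In the second, $T^{1/q}=\exp(\Omega(\log^\varepsilon T))$, while $(2d)^{Kd}\log^3T=\exp(O((\log\log T)^2))$. ∎

#### A finite relaxation

**Theorem 3 (Finite relaxation).** There are $\Lambda=(2d)^{O(d)}\log^3T$ and expert classes $\mathcal E_j$, for $-1\le j\le J$, with $\log|\mathcal E_j|\le\Lambda T2^{-j}$ and the following property. For every gradient system and every input sequence, there are $u^j\in\mathcal E_j$ such that
$$\sum_{t=1}^T(u^j_t-u_t)^2\le O(d^2)\,T\eta^22^j.$$
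Moreover, $|u_t^{-1}-u_t|\le1/T$ for all $t$.

The experts simulate a surrogate potential. The next lemma, proved in a later subsection, supplies a surrogate that is accurate in either value or gradient at each visited state.

**Lemma 4 (Surrogates).** Let $\eta^2\le\delta\le\eta$. There is a family $\mathcal F$ of convex 1-smooth functions with
$$\log|\mathcal F|\le(2d)^{O(d)}\,\eta^{-1}(T/\delta)^{1-\theta}\log^3T$$
and the following property. Let $f$ be a potential with $f(0)=0$, and let $h_0=0,h_1,\dots,h_{T-1}$ have steps of length at most 2. Then some $\tilde f\in\mathcal F$ satisfies $\tilde f\ge f$ everywhere and, for each $t$, at least one of
$$\text{(V)}\quad\tilde f(h_t)\le f(h_t)+2\delta,\qquad\qquad\text{(G)}\quad\|\nabla\tilde f(h_t)-\nabla f(h_t)\|\le64d\eta.$$

*Proof of Theorem 3.* Since $|u_t|\le4$, we may take $\mathcal E_{-1}$ to be all fixed sequences of multiples of $1/T$ in $[-4,4]$.

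For $j\ge0$, put $\tau=2^j$ and $\delta=\eta^2\tau$, and split time into blocks of $\tau$ rounds. An expert is specified by:

- a function $\tilde f\in\mathcal F$;
- parameters $\tilde B,\tilde C,\tilde D$ from $1/T$-nets of their ranges;
- one restart state per block, from a $1/T$-net of $2T\mathbb B$.

In each block, the expert runs the recursion of Definition 1 with these parameters from the restart state. Because $q\theta=3-\theta$,
$$\eta^{-1}(T/\delta)^{1-\theta}=(T/\tau)(\eta\tau)^\theta\le T/\tau.$$
This gives the bound on $|\mathcal E_j|$.

Given a system and an input, normalize $f(0)=0$. Choose $\tilde f$ by Lemma 4 and choose the nearest net points. In a given round, let $h$ and $\tilde h$ be the true and simulated states before the update, and write
$$e=h-\tilde h,\quad g=\nabla f(h),\quad g'=\nabla\tilde f(h),\quad\tilde g=\nabla\tilde f(\tilde h),\quad\Delta=g-\tilde g.$$
The output error in this round is at most $\|\Delta\|+5/T$. With $\eta'=64d\eta$, we claim that
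$$\langle\Delta,e\rangle\ge\tfrac34\|\Delta\|^2-\eta'\|e\|-3\eta'^2-4\delta.\tag{2}$$

Under (G), adding two copies of (1) gives $\langle g'-\tilde g,e\rangle\ge\|g'-\tilde g\|^2\ge\frac34\|\Delta\|^2-3\eta'^2$, and (2) follows.

Under (V), the function $\psi(w)=\tilde f(w)-f(h)-\langle g,w-h\rangle$ is nonnegative and 1-smooth. Hence $\psi\ge\frac12\|\nabla\psi\|^2$. Evaluating at $h$ gives $\|g'-g\|^2\le4\delta$. Evaluating at $\tilde h$, and separately applying (1) to $\tilde f$, gives
$$\tilde f(\tilde h)-f(h)+\langle g,e\rangle\ge\tfrac12\|\Delta\|^2,$$
$$\tilde f(h)-\tilde f(\tilde h)-\langle\tilde g,e\rangle\ge\tfrac12\|g'-\tilde g\|^2\ge\tfrac14\|\Delta\|^2-2\delta.$$
Their sum and (V) imply (2).

By (2) and $2\eta'\|e\|\le\|e\|^2/\tau+\tau\eta'^2$,
$$\|e-\Delta\|^2\le(1+1/\tau)\|e\|^2-\tfrac12\|\Delta\|^2+O(d^2\delta).$$
The next error $e_{\rm new}$ is within $1/T$ of $e-\Delta$, and $\tau/T^2\le\delta$. Therefore
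$$\|e_{\rm new}\|^2\le(1+1/\tau)^2\|e\|^2-\tfrac12\|\Delta\|^2+O(d^2\delta).$$
Divide the $i$th inequality of a block by $(1+1/\tau)^{2i}\le8$ and telescope. The block starts with $\|e\|\le1/T$, so its total $\sum\|\Delta\|^2$ is $O(d^2\delta\tau)$. Summing over blocks proves the theorem. ∎

#### From the relaxation to low regret

**Lemma 5.** For a finite expert class $\mathcal W$ and a rate $\rho>0$, a learner can choose each $a_t$ before seeing $s_t\in[-1,1]$ so that, for all $w\in\mathcal W$,
$$\sum_ts_t(w_t-a_t)\le\frac{\log|\mathcal W|}\rho+\frac\rho2\sum_tw_t^2.$$

*Proof.* View
$$\Phi_t=\rho^{-1}\log\sum_w\exp\sum_{r\le t}\big(\rho s_rw_r-\rho^2w_r^2/2\big)$$
as a convex function of $s_t$, and play $a_t=\frac12(\Phi_t(1)-\Phi_t(-1))$. Then
$$\Phi_t(s_t)-s_ta_t\le\tfrac12(\Phi_t(1)+\Phi_t(-1))\le\Phi_{t-1}.$$
The last step uses concavity of the logarithm and $\cosh x\le\exp(x^2/2)$. Sum over $t$, and bound $\Phi_T$ below by the term of $w$. ∎

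*Proof of the upper bound in Theorem 1.* Fix a system, take the experts $u^j$ of Theorem 3, and let $v=u^J$. Then $u^{-1}=v+\sum_{j=0}^Jw^j$, where $w^j=u^{j-1}-u^j$ satisfies $\sum_t(w^j_t)^2\le O(d^2)T\eta^22^j$. By convexity and Lemma 5,
$$\sum_t\big(\ell_t(p^v_t)-\ell_t(u^{-1}_t)\big)\le4\sum_{j=0}^J\sum_ts_t(w^j_t-a^{v,j}_t)\le(J+1)\,O(d^2)\sqrt\Lambda\,T\eta.$$
Also $(\bar p^v_t-\dot y_t)^2\le\ell_t(p^v_t)$ and $\ell_t(u_t^{-1})\le(u_t-\dot y_t)^2+4/T$.

Squared loss on $[-1,1]$ is $\frac18$-exp-concave. Step 4 therefore loses at most $8\log|\mathcal E_J|\le16\Lambda T\eta$ against any $\bar p^v$ [16, Section 3.3]. Adding these bounds, with $J=O(\log T)$, finishes the proof. ∎

#### Properties of convex functions along a curve

This subsection proves Lemma 4. Fix a convex function $G$, a point $h$ and a subgradient $g$ at $h$. Put $\psi(v)=G(h+v)-G(h)-\langle g,v\rangle\ge0$. The second difference defining $M_\sigma(h)$ equals $\psi(v)+\psi(-v)$. Hence $\psi\le\sigma$ on $M_\sigma(h)$, and by convexity $M_{2\sigma}(h)\subseteq2M_\sigma(h)$. Furthermore,
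$$z\in h+\tfrac12M_\sigma(h)\quad\Longrightarrow\quad M_\sigma(h)\subseteq4M_\sigma(z).\tag{3}$$
Indeed, for $v\in\frac12M_\sigma(h)$, the second difference at $z$ is at most $\psi(z-h+v)+\psi(z-h-v)\le2\sigma$.

The first step shows that regions of small volume can all be met by few points.

**Lemma 6.** Let $G:\mathbb R^k\to\mathbb R$ be convex and 2-Lipschitz, let $0<\lambda\le1$, and let $V\ge1$. Let $P$ be a set of at most $T$ points, each with $\operatorname{vol}M_1(h)\le V\operatorname{vol}\mathbb B$. Then some set of at most $(2k/\lambda)^{O(k)}V\log T$ points meets $h+\lambda M_1(h)$ for every $h\in P$.

*Proof.* Fix $h\in P$, and write $M=M_1(h)$ and $Q=\{\psi\le1\}$. Since $Q\cap(-Q)\subseteq2M$, taking polars gives $\frac12M^\circ\subseteq Q^\circ-Q^\circ$. If $p_0$ is the centroid of $Q^\circ$, then $Q^\circ-Q^\circ\subseteq(k+1)(Q^\circ-p_0)$. Thus, with $\beta=1/(4k+4)$,
$$p_0+2\beta M^\circ\subseteq Q^\circ.$$
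Every $w\in Q^\circ$ satisfies $\psi(v)\ge\langle w,v\rangle-1$, because $v/\max(1,\psi(v))\in Q$.

Call a slope $p$ *good for $h$* if $p\in g+p_0+\beta M^\circ$. For such $p$, the function $G_p=G-\langle p,\cdot\rangle$ satisfies
$$G_p(h+v)\ge G_p(h)+\beta\|v\|_M-1,\tag{4}$$
where $\|\cdot\|_M$ is the norm with unit ball $M$. In particular, $G_p$ is bounded below, which forces $\|p\|\le2$.

By John's theorem, $\operatorname{vol}M^\circ\ge k^{-k/2}V^{-1}\operatorname{vol}\mathbb B$. A uniform point of $2\mathbb B$ is therefore good for $h$ with probability at least $(\beta/(2\sqrt k))^k/V$. By a union bound, some set of $(2k)^{O(k)}V\log T$ slopes contains a good one for every $h\in P$.

For each of these slopes that is good for some point, let $K_p=\{G_p\le\min G_p+1\}$, which is compact. By the usual packing bound, there is a set $N_p$ of at most $(12/(\lambda\beta))^k$ points with
$$K_p\subseteq N_p+\tfrac{\lambda\beta}4(K_p-K_p).$$
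If $p$ is good for $h$, then (4) gives $h\in K_p\subseteq h+(2/\beta)M$. Hence $N_p$ meets $h+\lambda M$. The union of the sets $N_p$ is the required set. ∎

Long regions are handled by cutting the curve into short pieces and slicing across the long directions. From now on, $\lambda=1/(8d)$.

**Lemma 7.** Let $G:\mathbb R^d\to\mathbb R$ be convex and 2-Lipschitz, and let $R,L\ge1$. Let $P$ be a set of at most $T$ points on a curve of length at most $L$. Suppose that, for every $h\in P$, the region $M_1(h)$ is bounded and does not contain $R\mathbb B$. Then some set of at most
$$(2d)^{O(d)}\,R\,L^{1-\theta}\log T$$
points meets $h+\lambda M_1(h)$ for every $h\in P$.

*Proof.* Put $r_1=R$ and $r_j=L^{2^{j-1-d}}$ for $2\le j\le d+1$. Then $r_2=L^\theta$, and $r_{j+1}=r_j^2$ for $j\ge2$. Consequently
$$\frac L{r_{k+1}}\prod_{j\le k}r_j=RL^{1-\theta}\qquad(1\le k\le d).\tag{5}$$

For $h\in P$, let $E$ be the John ellipsoid of $M_1(h)$, with semi-axes $a_1\le\dots\le a_d$. By hypothesis, $a_1<r_1$. The *type* of $h$ is the largest $k\le d$ such that $a_j<r_j$ for all $j\le k$. If $k<d$, then $a_{k+1}\ge r_{k+1}$.

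For each $k$, cover the curve by $O(d2^dL/r_{k+1})$ balls of radius $\lambda2^{-d-2}r_{k+1}$. Let $h$ have type $k$ and lie in the ball centered at $o$. Let $\pi$ be the orthogonal projection onto the span of the $k$ shortest axes of $E$.

By the Cauchy–Binet formula, there is a $k$-dimensional coordinate subspace $W$ on which $\pi$ has determinant at least $2^{-d/2}$ in absolute value. The singular values of $\pi|_W$ are at most 1, so each is at least $2^{-d/2}$. Hence there is $h'\in o+W$ with $\pi(h'-h)=0$ and
$$\|h'-h\|\le(2^{d/2}+1)\|h-o\|\le\tfrac\lambda2r_{k+1}.$$
It follows that $h'\in h+\frac\lambda2M_1(h)$. When $k=d$, this holds because $h'=h$.

By (3), $M_1(h)\subseteq4M_1(h')$. Thus $h\in h'+\frac12M_1(h')$, and a second use of (3) gives $M_1(h')\subseteq4M_1(h)$. The region at $h'$ of the restriction of $G$ to $o+W$ is $M_1(h')\cap W$. Its projection lies in $4\sqrt d\,\pi E$. Relative to the unit ball of $W$, its volume is therefore at most
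$$2^{d/2}(4\sqrt d)^k\prod_{j\le k}r_j.$$

For each triple $(k,o,W)$, apply Lemma 6 in $o+W$ to the corresponding points $h'$, with parameter $\lambda/8$. The resulting set meets $h'+\frac\lambda8M_1(h')\subseteq h+\lambda M_1(h)$. Summing over the triples and using (5) gives the count. ∎

*Proof of Lemma 4.* All regions in this proof belong to $F=f+\|\cdot\|$. They are contained in the corresponding regions of $f$, and $M_\sigma(h)\subseteq(\|h\|+\sigma/2)\mathbb B$.

*Choosing points.* Let $\sigma_t$ be the first of $\delta,2\delta,4\delta,\dots$ for which $M_\sigma(h_t)$ does not contain $(\sigma/\eta)\mathbb B$. The radius bound gives $\sigma_t\le8T$. Since $\delta\ge1/T$, only $O(\log T)$ heights occur.

For each height $\sigma$, apply Lemma 7 to $F(\sigma\,\cdot)/\sigma$ and the points $h_t/\sigma$ with $\sigma_t=\sigma$, taking $R=1/\eta$ and $L=2T/\delta$. After scaling back, this gives points $z$ meeting all the sets $h_t+\lambda M_\sigma(h_t)$ with $\sigma_t=\sigma$. Discard unused points.

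For each remaining $z$, put into a set $S$ the $2d$ axis endpoints of the John ellipsoid of $M_\sigma(z)$, translated to $z$. Their convex hull contains $z+\frac1dM_\sigma(z)$. Moreover, $S\subseteq20T\mathbb B$ and
$$|S|\le(2d)^{O(d)}\eta^{-1}(T/\delta)^{1-\theta}\log^2T.$$

*Building the surrogate.* For $s\in S$, smoothness gives $f\le b+\frac12\|\cdot-o\|^2$, with equality at $s$, where $o=s-\nabla f(s)$ and $b=f(s)-\frac12\|\nabla f(s)\|^2$. Round $o$ to a point $o_s$ of a fixed $\delta/8$-net of $21T\mathbb B$. Round $b$ to a multiple $b_s$ of $\delta/8$ in $[b+\delta/8,b+\delta/4]$. Since $f$ is 1-Lipschitz, the rounded paraboloid still dominates $f$. At $s$ it is at most $f(s)+\delta$. Define
$$\tilde f(h)=\min_w\Big\{\sum_sw_sb_s+\tfrac12\Big\|h-\sum_sw_so_s\Big\|^2\Big\},$$
where $w$ ranges over probability vectors on $S$.

This is the Moreau envelope of a polyhedral convex function, so it is convex and 1-smooth. It satisfies $\tilde f\le f+\delta$ on $S$. It also dominates $f$: with $\xi=h-\sum w_so_s$,
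$$f(h)\le\sum_sw_sf(o_s+\xi)\le\sum_sw_sb_s+\tfrac12\|\xi\|^2.$$
Each pair $(o_s,b_s)$ has $T^{O(d)}$ possible values. Taking $\mathcal F$ to be all functions so obtained gives the stated size.

*Checking accuracy.* Fix $t$, put $\sigma=\sigma_t$, and take a chosen point $z\in h_t+\lambda M_\sigma(h_t)$. By (3),
$$h_t+\lambda M_\sigma(h_t)\subseteq z+8\lambda M_\sigma(z)=z+\tfrac1dM_\sigma(z).$$
Let $l$ be the tangent plane of $f$ at $z$. At the $2d$ endpoints belonging to $z$, we have $\tilde f\le l+\sigma+\delta$. By convexity,
$$0\le f-l\le\tilde f-l\le2\sigma\quad\text{on }h_t+\lambda M_\sigma(h_t).$$
If $\sigma=\delta$, this gives (V).

Otherwise $M_\sigma(h_t)\supseteq M_{\sigma/2}(h_t)\supseteq\frac\sigma{2\eta}\mathbb B$. The convex functions $f-l$ and $\tilde f-l$ then take values in $[0,2\sigma]$ on the ball of radius $\sigma/(16d\eta)$ about $h_t$. Each has gradient of norm at most $32d\eta$ at $h_t$, which gives (G). ∎

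#### A difficult system

It remains to prove the lower bound. Let $T\ge2^{44}$, and let $\tau$ be the power of two in $[2^{18}T^{1/q},2^{19}T^{1/q})$. Then $T\ge8\tau$. The construction forces constant regret once every $O(\tau)$ rounds on average.

Take $B_j=2^{-j}$, $C=(1,0,\dots,0)$ and $D=0$. Let $v_j$ be $2^j$ times the $j$th coordinate of $h$. For parameters $b_j\in(0,1)$ and $\kappa_j\in(0,\frac12]$ fixed below, set
$$f_0(h)=\sum_j4^{-j}\Big(b_jv_j+\tfrac{\kappa_j}2(v_j^+)^2+\tfrac12(v_j^-)^2\Big).$$
Under $f_0$, the dynamics are
$$v_j(t)=(1-\kappa_j)\,v_j(t-1)^++x_t-b_j.\tag{6}$$
A coordinate thus forgets its past whenever it becomes nonpositive.

All inputs will lie in $[0,1]$, so $v_j$ stays in $[-b_j,(1-b_j)/\kappa_j]$. On this interval, $b_j+\kappa_jv_j^+-v_j^-\in[0,1]$. Hence $\|\nabla f_0\|\le1/\sqrt3$ along the trajectory, and each $v_j$ moves by at most 1 per round.

**The probe.** Set $b_1=\frac12$, $\kappa_1=1/\tau$ and $\zeta_i=(2i-1)/16$. For $1\le i\le\tau/16$, *trip $i$* lasts $4\tau$ rounds. Starting from a nonpositive value, it moves $v_1$ through
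$$\zeta_1,\dots,\zeta_i,\ \underbrace{\zeta_i,\dots,\zeta_i}_{4\tau-2i-1},\ \zeta_{i-1},\dots,\zeta_0,\ \zeta_0.$$
Equation (6) determines the inputs that do this, and they lie in $[\frac38,\frac34]$.

A *sweep* consists of all the trips in order and lasts $\tau^2/4$ rounds. A *frame* is the input word $\Pi_1$ consisting of a sweep followed by inputs $\frac14$, with total length $n_1=2^8\tau^2$. Its mean $\mu_1$ lies in $[\frac14,\frac38]$. The sweep inputs are at least $\mu_1$ and the remaining inputs are at most $\mu_1$. Every prefix of $\Pi_1$ therefore has mean at least $\mu_1$.

**The odometer.** For $j\ge2$, let $N_j=2^{-5j-18}\tau n_{j-1}$. The word $\Pi_j$ consists of $N_j$ copies of $\Pi_{j-1}$ followed by $2^{-j}N_jn_{j-1}$ zeros. Its length and mean are
$$n_j=(1+2^{-j})N_jn_{j-1},\qquad\mu_j=\frac{\mu_{j-1}}{1+2^{-j}}\ge\frac18.$$
By induction, $2^{12j}$ divides $n_{j-1}$ and $2^{7j}$ divides $N_j$, so all counts are integers. Also by induction, every prefix of $\Pi_j$ has mean at least $\mu_j$. For $j\ge2$, set
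$$b_j=\mu_j,\qquad\kappa_j=\frac{2^{-j-4}}{N_jn_{j-1}},\qquad\omega_j=\sqrt{\tau\kappa_j}\,2^{-j}v_j=\frac{2^{j+7}v_j}{n_{j-1}}.$$

Index the frames of $\Pi_d$ by their digits $k=(k_2,\dots,k_d)$, where $0\le k_j<N_j$. Call a frame *active* if none of its digits is zero. Let $c_k$ be the value of $\omega=(\omega_2,\dots,\omega_d)$ at the start of frame $k$ under (6). When $d=1$, there is one active frame and $\omega$ is empty.

**Lemma 8.** Under (6):

1. $\|c_k-c_{k'}\|\ge4$ for distinct frames $k,k'$.
2. Every coordinate of $c_k$ is at least 8 if $k$ is active.
3. $\|\omega-c_k\|\le1$ throughout the sweep of frame $k$.

*Proof.* Measure time from the start of a copy of $\Pi_j$, and suppose $v_j(0)\le0$. The sums $S(t)=\sum_{r\le t}(x_r-\mu_j)$ are nonnegative, so (6) gives $v_j(t)\le S(t)$ by induction. In particular, $v_j(n_j)\le0$. Zero inputs preserve nonpositivity. Thus every copy of $\Pi_j$ starts with $v_j\le0$, and $v_j(t)$ for $t\ge1$ is the same in all copies.

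For $1\le t\le N_jn_{j-1}$, the bound $v_j(r)^+\le r$ gives
$$v_j(t)\ge S(t)-\kappa_jt^2\ge(\mu_{j-1}-\mu_j)t-2^{-j-4}t\ge2^{-j-4}t.\tag{7}$$
An active frame starts at an offset $t\ge n_{j-1}$, which proves statement 2.

For statement 1, let $j$ be the lowest index at which the digits differ. Within their copies of $\Pi_j$, the two frames start at offsets $t$ and $t+an_{j-1}$ for some integer $a\ge1$. On this range the input has period $n_{j-1}$, and (7) makes the recursion linear. Hence
$$v_j(t+an_{j-1})-v_j(t)^+=(1-\kappa_j)^t\,v_j(an_{j-1})\ge2^{-j-5}n_{j-1}.$$
The values of $\omega_j$ therefore differ by at least 4.

Finally, a sweep lasts $2^{-10}n_1$ rounds, and $n_{j-1}\ge4^{j-2}n_1$. So $\omega_j$ moves by at most $2^{1-j}$ during a sweep. Summing over $j\ge2$ proves statement 3. ∎

**The hidden signs.** Fix a smooth $\varphi$ supported in $(-\frac1{16},\frac1{16})$, with $\varphi'=1$ on $[-\frac1{64},\frac1{64}]$. Fix a smooth $\chi$ equal to 1 on $[0,1]$ and to 0 on $[\frac32,\infty)$. For signs $\epsilon_{k,i}=\pm1$ and a constant $0<\gamma\le\frac1{64}$, define
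$$f_\epsilon=f_0-\frac\gamma{4\tau}\sum_{k\text{ active}}\ \sum_{i=1}^{\tau/16}\epsilon_{k,i}\,\varphi(v_1-\zeta_i)\,\chi(\|\omega-c_k\|).$$

By Lemma 8, the summands have disjoint supports inside the open positive orthant. There, in the coordinates $(v_1/2,\omega)$, the Hessian of $f_0$ is $I/\tau$. In the same coordinates, the perturbation has Hessian of operator norm $O(\gamma/\tau)$. This bound is independent of $d$ because the cutoff is radial.

Fix $\gamma$ to be a sufficiently small absolute constant. Then $0\preceq\nabla^2f_\epsilon\preceq2\operatorname{diag}(\kappa_j)\preceq I$ on the orthant, in the original coordinates. Off the supports of the summands, $f_\epsilon=f_0$. Thus $f_\epsilon$ is convex and 1-smooth for every choice of signs.

Let $\bar v_1$ be the probe trajectory under $f_0$, and let $e_t=v_1(t)-\bar v_1(t)$ be its deviation under $f_\epsilon$.

**Lemma 9.** The coordinates $v_2,\dots,v_d$ have the same trajectories under $f_\epsilon$ and $f_0$. The deviation $e$ vanishes outside the trips of active frames. During trip $i$ of an active frame $k$:

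1. $|e|\le\gamma$, and $e$ changes by at most $2\gamma/\tau$ in each round except the last.
2. Just before the last round, $|e-\gamma\epsilon_{k,i}|\le\gamma/4$.
3. The last round resets $e$ to zero.

*Proof.* Argue by induction on time. Outside sweeps, $v_1\le0$, so the perturbation has zero gradient. During the sweep of frame $k$, Lemma 8 shows that the cutoffs of all other frames vanish near the current state. If $k$ is active, its own cutoff equals 1 and has zero gradient. So the odometer is unaffected, and inactive frames are unperturbed.

Suppose $k$ is active and $\bar v_1(t-1)=\zeta_l$ with $l\ge1$. Then $|e_{t-1}|\le\gamma$ implies
$$e_t=(1-1/\tau)e_{t-1}+\gamma\epsilon_{k,l}/\tau.$$
This preserves $|e|\le\gamma$ and gives statement 1.

The recursion runs with $l=i$ for at least $3\tau$ rounds, after which $|e-\gamma\epsilon_{k,i}|\le2\gamma\exp(-3)\le\gamma/8$. The return takes at most $\tau/16$ rounds and changes $e$ by at most $\gamma/8$. This gives statement 2. Before the last round, both probes are negative, so (6) sends them to the same point. ∎

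Along this trajectory, $\|\nabla f_\epsilon\|\le1/\sqrt3+\gamma/\tau<1$. Capping therefore turns $f_\epsilon$ into a potential with the same trajectory.

*Proof of the lower bound in Theorem 1.* Draw the signs independently and uniformly. In the last round of trip $i$ of an active frame $k$, set $\dot y_t=-\gamma\epsilon_{k,i}/2$. In all other rounds, set $\dot y_t=\frac12(\bar v_1(t)-\bar v_1(t-1))$. Then $|\dot y_t|\le1$.

Each sign is independent of everything observed before the last round of its trip. The learner's expected loss in that round is therefore at least $\gamma^2/4$.

The system $f_\epsilon$ predicts $u_t=\frac12(v_1(t)-v_1(t-1))$. By Lemma 9, its loss over an entire active trip is at most
$$4\tau(\gamma/\tau)^2+(\gamma/8)^2\le\gamma^2/8.$$
It loses nothing outside active trips, and at most $4\gamma^2/\tau$ on a trip cut short by the horizon. It thus suffices to fit $\Omega(T/\tau)$ complete active trips, and at least one, into $T$ rounds.

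The lengths satisfy $\tau n_j\ge2^{-5j-18}(\tau n_{j-1})^2$, and $\sum_{j\ge2}(5j+18)2^{1-j}=33$. Since $\tau n_1=2^8\tau^3$ and $q\ge2^d$,
$$\tau n_d\ge(2^{-25}\tau^3)^{2^{d-1}},\qquad\text{so}\qquad n_d\ge(2^{-13}\tau)^q\ge T.$$
Let $m\le d$ be the least index with $n_m\ge T/4$. Carry out the construction in the first $m$ coordinates, with the same $\tau$. Play $\Pi_m$, truncated or padded with zeros to length $T$. Each frame contains $\tau/16=2^{-12}n_1/\tau$ trips.

If $m=1$, the number of complete trips is $\min\{\tau/16,\lfloor T/(4\tau)\rfloor\}=\Omega(T/\tau)$.

If $m\ge2$, then $T>4n_{m-1}$. The input contains at least $\max\{4,T/(5n_{m-1})\}$ complete copies of $\Pi_{m-1}$. Every copy except the first contains
$$\prod_{j=2}^{m-1}(N_j-1)\ge\frac{n_{m-1}}{4n_1}$$
active frames. Again there are $\Omega(T/\tau)$ complete active trips.

The expected regret is therefore $\Omega(T/\tau)=\Omega(T^{1-1/q})$, and some fixed choice of signs attains this bound. ∎

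#### Scope

Algorithm 1 enumerates large expert classes, and whether its rate can be achieved in polynomial time is left open. The upper bound uses the bound on $\|\nabla f\|$ and is stated for scalar inputs and responses. The lower bound carries over to any larger comparator class. It uses the adversarial response model of [1, 2] and makes no claim about noiseless observations.

## WHAT IS PROVED

For the systems of Definition 1, with bounded scalar inputs, bounded adversarial response increments and squared loss:

1. The minimax regret is $T^{1-1/(3\cdot2^{d-1}-1)}$, up to a factor $(2d)^{O(d)}\log^3T$.
2. The $\tilde O(\sqrt T)$ rate proved in [1, 2] for linear systems is attainable if and only if $d=1$.
3. The least hidden dimension that forces regret $cT/2$ is $(1+o(1))\log_2\log_2T$.
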